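# A short proof that soluble influence diagrams are the convex ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parmentier, Cohen, Leclère, Obozinski and Salmon characterized soluble influence diagrams through the marginals that policies induce on a junction tree. For a soluble diagram, their algorithm builds a tree on which these marginals form an explicit polytope. For any other diagram, some parametrization makes the set of marginals non-convex on every junction tree. We give a short proof of both statements. It is organized around one obstruction, an active trail that we call a leak. A leak yields two policies whose average would require a decision to guess a bit that it cannot infer. When there is no leak, an induction along the tree recovers a policy from each point of the polytope. The only result used without proof is the soundness of d-separation.

## 1 Introduction

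This paper concerns the theorem of Parmentier et al. (2019, Section 6.1) that links solubility, convexity and linear programming. We first describe the setting and illustrate the source of non-convexity on a small example.

### 1.1 The framework of influence diagrams

An *influence diagram* is an acyclic digraph $G=(V,E)$ whose vertices are split into a set $V^a$ of decisions and a set $V^s$ of chance and utility vertices. A *parametrization* gives each vertex $v$ a variable $X_v$ with finitely many states, each $v\in V^s$ a conditional distribution $p_v$ of $X_v$ given its parents, and each utility vertex a reward function. A *policy* $\delta$ supplies such a conditional distribution $\delta_v$ for each decision. It induces the law
$$\mathbb P_\delta(x_V)=\prod_{v\in V^s}p_v(x_v\mid x_{\mathrm{prt}(v)})\prod_{v\in V^a}\delta_v(x_v\mid x_{\mathrm{prt}(v)}),$$
where $\mathrm{prt}(v)$ is the set of parents of $v$. The marginal of $\mathbb P_\delta$ on $C\subseteq V$ is called a *moment* and written $\mu^\delta_C$. The expected reward is linear in the moments, so it can be maximized by linear programming when the achievable moments form a known polytope.

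**Example.** Take decisions $a,b$ and arcs $a\to c\leftarrow s$, $c\to b$ and $b\to w\leftarrow s$. Let $X_s$ be a fair bit and $X_c=X_a+X_s \bmod 2$. Under policy $\delta^i$, for $i\in\{0,1\}$, decision $a$ plays $i$, while $b$ plays $i$ if $X_c=0$ and abstains otherwise. The averaged moments on $\{c,b\}$ and $\{b,s,w\}$ say that, when $X_c=0$, decision $b$ plays both $0$ and $1$ with positive probability and always matches $X_s$. No policy does this, because $b$ sees only $X_c$.

### 1.2 Literature

Solubility is due to Lauritzen and Nilsson (2001), and the relevance graph to Koller and Milch (2003). Yüksel and Saldi (2017) study the convexity of sets of full joint laws in team problems. Solubility does not make those sets convex (Hammond et al., 2023), so the choice of the junction tree matters.

Theorem 2 below, its polytope and both algorithms are due to Parmentier et al. (2019). For soluble diagrams, their proof combines five ingredients:

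- a factorization theorem for rooted junction trees;
- the Markov blanket theorem of Cohen and Parmentier (2019);
- an interpretation of the polytope through an enlarged diagram;
- a description of the clusters by trails;
- an extremal argument on the number of v-structures.

For non-soluble diagrams, it distinguishes two cases and embeds a dice game along a minimal trail. We know of no other proof. Our comparison is with the arXiv text, and we have not consulted the proofs in the journal version or in Cohen (2020).

We keep three ideas from that proof: a relevant decision that is not a descendant creates a cycle of length two, parities can be sent along an active trail, and an action can be copied down to a family where it is tested. Rerouting a trail through the conditioning set is standard (Shachter, 1998; Forré, 2021, Lemma G.1). Giving each occurrence of a vertex its own coordinate is a simple form of the copying technique of van Merwijk et al. (2022). Our final induction follows the classical recovery of a policy from an occupation measure (Puterman, 1994).

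### 1.3 Contributions

- We prove non-convexity by one construction, with no case distinction and no minimality or disjointness condition on the trail. The contradiction comes from a single conditional independence, so the behavior of the other decisions on the trail never has to be analyzed.
- We prove exactness of the polytope without the five ingredients above. The proof covers every output of the original algorithm and every parametrization, including those with zero probabilities.

### 1.4 Organization of the paper

Section 2 collects the definitions. Section 3 states the theorem and expresses solubility as the absence of leaks. Sections 4 and 5 prove the two halves of the theorem.

## 2 Tools from graphical model theory

### 2.1 Graph notation

We write $\mathrm{fa}(v)=\{v\}\cup\mathrm{prt}(v)$ for the *family* of $v$, and $\mathrm{fa}(D)=\bigcup_{v\in D}\mathrm{fa}(v)$. The set of strict descendants of $v$ is $\mathrm{dsc}(v)$, and $D_v=\{v\}\cup\mathrm{dsc}(v)$. No arc leaves $D_v$.

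Paths are directed. A *trail* is a sequence $v_0,\dots,v_k$ of vertices, possibly with repetitions, in which consecutive vertices are joined by an arc in either direction. Position $j$ is a *v-structure* if $v_{j-1}\to v_j\leftarrow v_{j+1}$. The trail is *active given* $Z$ if $D_{v_j}$ meets $Z$ at every v-structure $j$, and $v_j\notin Z$ at every other position.

### 2.2 Directed graphical models

A distribution *factorizes* on an acyclic digraph if it is a product of conditional distributions of the vertices given their parents. We use the soundness of d-separation.

**Proposition 1** (Koller and Friedman, 2009, Theorem 3.3). *Let $A,B,Z$ be disjoint vertex sets of an acyclic digraph. If no trail between $A$ and $B$ is active given $Z$, then $X_A$ and $X_B$ are independent given $X_Z$ under every distribution that factorizes on the digraph.*

A special case is the *local Markov property*: given its parents, a variable is independent of its non-descendants.

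### 2.3 Junction trees

A *junction tree* $\mathcal G$ is a tree whose nodes, or *clusters*, are subsets of $V$, such that each family lies in some cluster and the clusters containing any given vertex form a subtree. Its set of *achievable moments* is
$$\mathcal S(\mathcal G)=\big\{\mu^\delta=(\mu^\delta_C)_{C\in\mathcal G}:\ \delta\text{ is a policy}\big\}.$$
A *rooted junction tree* (RJT) is a junction tree with a root such that, for each $v$, the highest cluster containing $v$ contains $\mathrm{fa}(v)$.

> **Algorithm 1.** *Input: $G$ and a topological order $\preceq$.* For each $v$ in decreasing order, set
> $$C_v=\mathrm{fa}(v)\cup\bigcup_{w:\,\pi(w)=v}\check C_w,\qquad \check C_v=C_v\setminus\{v\},\tag{1}$$
> and set $\pi(v)=\max_\preceq\check C_v$ if $\check C_v\neq\emptyset$. Return the clusters $C_v$ with the arcs $C_{\pi(v)}\to C_v$.

Every set on the right of the first equation in (1) has maximum $v$. Hence all elements of $\check C_v$ precede $v$, and the output is a rooted forest. Since $\check C_v\subseteq C_{\pi(v)}$, the clusters containing a vertex $u$ form a subtree with root $C_u$. The output is therefore an RJT. (If it has several components, they share no variable, and linking their roots changes nothing below.)

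### 2.4 The polytope

Call $F\subseteq C$ *policy-free in* $C$ if, for each parametrization, there is a conditional distribution $q$ of $X_F$ given $X_{C\setminus F}$ such that $\mu^\delta_C=\mu^\delta_{C\setminus F}\,q$ for every policy $\delta$. The largest policy-free subset of $C$ is denoted by $C^\perp$. Lemma 6 will prove its existence for the clusters we need.

On the tree of Algorithm 1, the polytope $\mathcal P^\perp$ consists of the vectors $\mu=(\mu_{C_v})_{v\in V}$ of probability distributions such that
$$\mu_{C_v}\text{ and }\mu_{C_{\pi(v)}}\text{ have the same marginal on }\check C_v\quad\text{if }\check C_v\ne\emptyset,\tag{2a}$$
$$\mu_{C_v}=\mu_{\check C_v}\,p_v\quad\text{for }v\in V^s,\tag{2b}$$
$$\mu_{C_v}=\mu_{C_v\setminus C_v^\perp}\,q_v\quad\text{for }v\in V^a.\tag{2c}$$
The moments on the right are marginals of $\mu_{C_v}$, and $q_v$ is any conditional distribution witnessing that $C_v^\perp$ is policy-free.

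## 3 Soluble influence diagrams

### 3.1 Statement of the theorem

The *augmented graph* $G^\dagger$ is obtained by giving each decision $a$ a new parent $\vartheta_a$. The notations $\mathrm{prt}$ and $\mathrm{fa}$ still refer to $G$. The *relevance graph* $H$ has vertex set $V^a$. For $a\ne b$, it has the arc $(b,a)$ if some trail of $G^\dagger$ from $\vartheta_a$ to $\mathrm{dsc}(b)$ is active given $\mathrm{fa}(b)$. The diagram is *soluble* if $H$ is acyclic.

This is the definition of Parmentier et al. They assume that every vertex leads to a utility vertex, which makes it agree with the usual one. We make no other use of that assumption.

> **Algorithm 2.** *Input: a soluble diagram $G$.*
> 1. List the decisions $a_1,\dots,a_m$ in a topological order of $H$.
> 2. Let $G'$ be $G$ with the additional arcs $(a_i,a_j)$ for $i<j$.
> 3. Let $G''$ be $G$ with the additional arcs $(u,a_i)$ for $u\in V^s\setminus\mathrm{dsc}_{G'}(a_i)$.
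> 4. Run Algorithm 1 on $G$ with any topological order $\preceq$ of $G''$.

**Theorem 2** (Parmentier et al., 2019).

*(i) If $G$ is not soluble, there is a parametrization for which $\mathcal S(\mathcal G)$ is non-convex on every junction tree $\mathcal G$.*

*(ii) If $G$ is soluble, Algorithm 2 returns an RJT $\mathcal G$, and $\mathcal S(\mathcal G)=\mathcal P^\perp$ for every parametrization.*

In the soluble case, the maximum expected reward is thus the value of a linear program over $\mathcal P^\perp$. This program has an optimal solution given by a deterministic policy, since the expected reward is affine in each distribution $\delta_v(\cdot\mid x_{\mathrm{prt}(v)})$ separately.

### 3.2 Characterization by leaks

For a decision $b$, let
$$B_b=\mathrm{fa}(D_b)\setminus\big(D_b\cup\mathrm{prt}(b)\big).$$
These are the vertices outside $D_b$ that $b$ does not observe but that have a child in $\mathrm{dsc}(b)$.

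**Definition.** Let $a$ and $b$ be decisions. A *leak from $a$ to $b$* is a trail of $G^\dagger-D_b$ from $\vartheta_a$ to $B_b$ that is active given $\mathrm{prt}(b)$.

Such a trail passes through $a$, so $a\notin D_b$.

**Lemma 3.** *A diagram is soluble if and only if it has no leak.*

*Proof.* Paths ending in $\mathrm{prt}(b)$ avoid $D_b$, and paths from outside $D_b$ to $b$ pass through $\mathrm{prt}(b)$. So a trail avoiding $D_b$ is active given $\mathrm{prt}(b)$ in $G^\dagger-D_b$ exactly when it is active given $\mathrm{fa}(b)$ in $G^\dagger$.

Suppose that $H$ has a cycle. Since $G$ is acyclic, some arc $(b,a)$ of $H$ has $a\notin D_b$. Take a trail witnessing this arc. Let $w$ be its first vertex in $D_b$, and $s$ the preceding vertex. The arc between them is $s\to w$, so the trail has no v-structure at this occurrence of $s$, and $s\notin\mathrm{prt}(b)$. Also $s\ne\vartheta_w$, because the trail does not start at $\vartheta_w$ and can reach it only from $w$. Thus $s\in B_b$, and the trail up to $s$ is a leak.

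Conversely, take a leak from $a$ to $b$ and extend it by an arc into some $w\in\mathrm{dsc}(b)$. The extended trail shows that $(b,a)$ is an arc of $H$. Follow it from $\vartheta_a$ as long as its arcs point forward. We reach either $w$ or a v-structure, and the latter is an ancestor of $b$. In both cases $w\in\mathrm{dsc}(a)$. A path $\vartheta_b\to b\to\dots\to w$ avoids $\mathrm{fa}(a)$, since $a\notin D_b$. So $(a,b)$ is also an arc of $H$, which therefore has a cycle. ∎

## 4 Non-convexity for non-soluble diagrams

We now reproduce the example of Section 1.1 along an arbitrary leak.

*Proof of Theorem 2(i).* By Lemma 3, there is a leak to some decision $b$. Discard the part before its last $\vartheta$-vertex. At each v-structure outside $\mathrm{prt}(b)$, insert a shortest path to $\mathrm{prt}(b)$ followed by its reverse. We obtain a leak
$$\vartheta_a=v_0\to v_1,\ \dots,\ v_k=s\in B_b$$
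with $v_1,\dots,v_k\in V\setminus D_b$, in which position $j$ is a v-structure exactly when $v_j\in\mathrm{prt}(b)$. Choose a child $w\in\mathrm{dsc}(b)$ of $s$, a parent $t\in D_b$ of $w$, and a path $P$ from $b$ to $t$, possibly of length zero.

*The parametrization.* Attach a bit $Y_j$ to each position $j\geq1$. For $u\notin D_b$, let $X_u=(Y_j)_{j:\,v_j=u}$. Vertices of $P$ have states $\{0,1,*\}$. Vertices on neither the leak nor $P$ have one state. Let $A$ be the event that all bits at v-structures are $0$. These are exactly the bits stored in $\mathrm{prt}(b)$, so $A$ fixes a single value of $X_{\mathrm{prt}(b)}$.

For $i\in\{0,1\}$, put $Y_0=i$ and apply the following rules.

- For $j\ge1$, the bit $Y_j$ is the sum modulo 2 of the bits $Y_{j'}$ with $j'=j\pm1$ and $v_{j'}\to v_j$. If there is no such $j'$, it is a fresh fair coin.
- Decision $b$ plays $i$ if $A$ occurs, and $*$ otherwise.
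- Every other vertex of $P$ copies its predecessor on $P$.

These rules give each vertex a conditional distribution given its parents, and only those of the decisions $a$ and $b$ depend on $i$. They therefore define one parametrization, with arbitrary rewards, and two policies $\delta^0,\delta^1$. We claim that
$$\mathbb P_{\delta^i}(A)>0\qquad\text{and}\qquad\mathbb P_{\delta^i}(Y_k=i\mid A)=1.\tag{3}$$
Indeed, deleting the v-structures, no two of which are adjacent, splits the positions $0,\dots,k$ into intervals. Within an interval, all bits are copies of one bit, which is $Y_0$ or a coin. Each v-structure holds the sum of the bits of its two neighboring intervals. So $A$ occurs exactly when all the coins equal $i$, and then $Y_k=i$.

*The midpoint is not achievable.* By the rules and (3), the following statements hold almost surely under both policies:

1. $X_b\neq *$ if and only if $A$ occurs;
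2. $X_u=X_{u'}$, for each arc $(u,u')$ of $P$;
3. $X_t\in\{Y_k,*\}$.

Each statement involves a single family, respectively $\mathrm{fa}(b)$, $\mathrm{fa}(u')$ and $\mathrm{fa}(w)$.

Let $\mathcal G$ be any junction tree, and suppose that $\mu^\delta=\frac12(\mu^{\delta^0}+\mu^{\delta^1})$ for some policy $\delta$. Every family lies in a cluster, so statements 1–3 hold almost surely under $\mathbb P_\delta$. Moreover, $\mathbb P_\delta(X_b=i)=\frac12\mathbb P_{\delta^i}(A)>0$ for $i=0,1$. Hence, conditionally on $A$, the variable $X_b$ equals $Y_k$ and is not constant. But $Y_k$ is a coordinate of $X_s$ with $s\notin D_b$, so the local Markov property makes $X_b$ and $Y_k$ independent given $A$. This is a contradiction. ∎

## 5 Linear program for soluble diagrams

In this section $G$ is soluble, and so has no leak. The proof of Theorem 2(ii) uses three lemmas, which describe in turn the order, the cluster of a decision, and its constraint (2c).

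### 5.1 The tree built by Algorithm 2

**Lemma 4.** *The graph $G''$ is acyclic. For each decision $b$, every vertex of $\mathrm{fa}(D_b)\setminus D_b$ precedes $b$ in $\preceq$.*

*Proof.* Define the level $\ell(u)$ as the largest $i$ such that $u\in D_{a_i}$, or $0$ if there is none. If $a_j\in\mathrm{dsc}(a_i)$, the trail $\vartheta_{a_j}\to a_j$ shows that $(a_i,a_j)$ is an arc of $H$, so $i<j$. Hence $\ell(a_i)=i$, and $\ell$ never decreases along an arc of $G'$. It follows that a vertex $u\in V^s$ belongs to $\mathrm{dsc}_{G'}(a_i)$ exactly when $\ell(u)\ge i$. Step 3 thus adds the arcs $(u,a_i)$ with $u\in V^s$ and $\ell(u)<i$. These arcs strictly increase $\ell$, so they create no cycle.

Let $b=a_i$. The parents of $b$ precede it and have level less than $i$. It remains to consider $s\in B_b$. This vertex is not a decision, or $\vartheta_s\to s$ would be a leak. Suppose that $j=\ell(s)\ge i$. A path $\vartheta_{a_j}\to a_j\to\dots\to s$ then avoids $\mathrm{prt}(b)$ because of the levels, and avoids $D_b$ because $s\notin D_b$. It would also be a leak. So $\ell(s)<i$, and $(s,b)$ is an arc of $G''$. ∎

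In particular, Algorithm 2 returns an RJT $\mathcal G$.

**Lemma 5.** *For each decision $b$, we have $C_b\setminus\mathrm{fa}(b)\subseteq B_b$.*

*Proof.* Call a set *good* if it is disjoint from $D_b$ or contained in $\mathrm{fa}(D_b)$. Subsets of good sets are good. So are families, since $\mathrm{fa}(v)$ meets $D_b$ only if $v\in D_b$.

We show by backward induction that $C_v$ is good for all $v\succeq b$. By (1) and the induction hypothesis, $C_v$ is a union of good sets that all contain $v$. If $v\in D_b$, they are all contained in $\mathrm{fa}(D_b)$. Otherwise $v\notin\mathrm{fa}(D_b)$ by Lemma 4, so they are all disjoint from $D_b$. In both cases $C_v$ is good.

Thus $C_b\subseteq\mathrm{fa}(D_b)$. The elements of $\check C_b$ precede $b$, so none of them lies in $D_b$. ∎

### 5.2 Exactness of the polytope

**Lemma 6.** *For each decision $b$, the set $C_b^\perp$ exists and equals $C_b\setminus\mathrm{fa}(b)$.*

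*Proof.* Let $B=C_b\setminus\mathrm{fa}(b)$ and fix a parametrization. Let $\delta^\circ$ be the uniform policy, and let $q$ be a conditional distribution of $X_B$ given $X_{\mathrm{prt}(b)}$ under $\mathbb P_{\delta^\circ}$.

Take any policy $\delta$. Place an independent fair coin at each $\vartheta_a$, and let $a$ use $\delta_a$ on heads and $\delta^\circ_a$ on tails. After summing out $D_b$, the resulting law factorizes on $G^\dagger-D_b$. There is no leak, and $B\subseteq B_b$ by Lemma 5. So Proposition 1 makes $X_B$ independent of the coins given $X_{\mathrm{prt}(b)}$.

Any value of $X_{\mathrm{prt}(b)}$ that is possible under $\delta$ is possible under $\delta^\circ$. Comparing all heads with all tails therefore gives $\mu^\delta_{\check C_b}=\mu^\delta_{\mathrm{prt}(b)}\,q$. By the local Markov property,
$$\mu^\delta_{C_b}=\mu^\delta_{\check C_b}\,\delta_b=\mu^\delta_{\mathrm{fa}(b)}\,q .$$
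Hence $B$ is policy-free.

Conversely, let $F$ be policy-free in $C_b$. Giving $b$ two states and all other vertices one state shows that $b\notin F$. For $u\in\mathrm{prt}(b)$, give $u$ and $b$ two states and all other vertices one, and make $X_u$ uniform. The rules $X_b=X_u$ and $X_b=1-X_u$ give different laws of $X_u$ given $X_b$, so $u\notin F$. Thus $F\subseteq B$. ∎

*Proof of Theorem 2(ii).* Every $\mu^\delta$ satisfies (2a) because it consists of marginals of one law, (2b) by the local Markov property, and (2c) by definition of $q_v$. So $\mathcal S(\mathcal G)\subseteq\mathcal P^\perp$.

Conversely, let $\mu\in\mathcal P^\perp$. For each decision $v$, let $\delta_v$ be a conditional distribution of $X_v$ given $X_{\mathrm{prt}(v)}$ under $\mu_{C_v}$, chosen arbitrarily at values of probability zero. We prove that $\mu_{C_v}=\mu^\delta_{C_v}$ by induction along $\preceq$.

We have $\mu_{\check C_v}=\mu^\delta_{\check C_v}$. This is trivial if $\check C_v$ is empty, and otherwise follows from (2a) and the induction hypothesis at $\pi(v)$. If $v\in V^s$, both vectors satisfy (2b), so they agree on $C_v$. If $v\in V^a$, then $\mathrm{prt}(v)\subseteq\check C_v$ gives
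$$\mu_{\mathrm{fa}(v)}=\mu_{\mathrm{prt}(v)}\,\delta_v=\mu^\delta_{\mathrm{prt}(v)}\,\delta_v=\mu^\delta_{\mathrm{fa}(v)} .$$
By Lemma 6, constraint (2c) reads $\mu_{C_v}=\mu_{\mathrm{fa}(v)}\,q_v$. Both vectors satisfy it, so they again agree on $C_v$. Hence $\mu=\mu^\delta\in\mathcal S(\mathcal G)$. ∎

**Remark.** Parmentier et al. also describe the achievable moments by (2a), (2b) and the equations $\mu_{C_v}=\mu_{\check C_v}\delta_v$ for $v\in V^a$, where $\delta$ ranges over policies. The two descriptions agree. The vector $\mu^\delta$ satisfies these equations by the local Markov property. The induction above, with every vertex treated as a chance vertex, shows that it is their only solution for a given $\delta$.

## Conclusion

Both halves of the theorem depend on whether the law of the unobserved inputs $X_{B_b}$, given the observations of $b$, can vary with the policy. If it can, the family marginals alone form a non-convex set for a suitable parametrization. If it cannot, a fixed conditional distribution rebuilds the moment of each decision cluster from the moment of its family. Algorithm 2 enters only through Lemma 4, so part (ii) holds for every topological order of $G$ that places $B_b$ before $b$ for each decision $b$.
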